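# Best stationary dividend strategies under a ruin constraint: thresholds and infinitely many bands

Claude

*Autonomous unpublished manuscript*

## Abstract

We maximize expected dividends, discounted at rate $\delta>0$, for a Brownian surplus with drift $\mu>0$ and volatility $\sigma$. A binding constraint is imposed on the Laplace transform of the ruin time at a second rate $\beta\ge0$. The competitors are all stationary strategies, that is, all dividend rates in $[0,L]$ which depend only on the current surplus. Put $m_*=\frac{\sigma(\delta-4\beta)}{2\sqrt{\delta-2\beta}}$ for $\beta<\delta/2$, and $m_*=-\infty$ otherwise. If $\beta\le\delta$ or $L\le\mu$, a threshold strategy is optimal in this class exactly when $\mu-L\ge m_*$. If $\mu-L<m_*$, every optimal strategy is bang-bang above the initial surplus. It then has infinitely many dividend bands if $m_*<\mu$, and pays nothing above a finite level if $m_*\ge\mu$. Thresholds are optimal for all values of the other parameters if and only if $\delta/2\le\beta\le\delta$. The case $\beta=0$ is a constraint on the ruin probability.

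## 1 Introduction

For a Brownian surplus and a bounded dividend rate, expected discounted dividends are maximized by a threshold strategy, see Asmussen and Taksar (1997). This remains true under a constraint on $\mathbb E[e^{-\beta\tau}]$, where $\tau$ is the ruin time, provided that $\beta$ equals the discount rate $\delta$ of the dividends. We refer to Hernández and Junca (2015) for this constraint and to Junca et al. (2019) for bounded rates.

For $\beta\ne\delta$, which includes the ruin probability, the surplus alone is no longer a state variable for dynamic programming. Hipp (2003, 2018) and Albrecher et al. (2025) use strategies which depend on the past, whereas Dickson and Drekic (2006) optimize among threshold strategies. Strini and Thonhauser (2023) treat the problem as a game between successive managements. Whenever some threshold is feasible, they obtain an equilibrium threshold which meets the constraint. In their Section 5.2 they show that no other feasible threshold pays more.

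This leads to the question studied here. *Is the equilibrium threshold also the best among all rules which prescribe the dividend rate as a function of the surplus, and if not, what does the best rule look like?* Such a rule can be handed from one management to the next without a record of the past. There is no general reason to expect a simple answer. In Markov decision models with several discount factors, stationary policies need not be optimal (Feinberg and Shwartz, 1994). Finding the best stationary policy under constraints is NP-hard (Feinberg, 2000). We know of no earlier treatment of the question for dividends.

If $\beta\le\delta$, or if the maximal rate does not exceed the drift, the answer is decided by one critical drift $m_*$. It depends neither on the initial surplus nor on the level of the binding constraint. Theorems 1 and 2 prove optimality of the threshold when the drift net of dividends cannot fall below $m_*$. Theorem 3 shows that otherwise no threshold is optimal. If $m_*$ lies strictly between the smallest and the largest attainable drift, every optimal strategy switches dividends on and off at infinitely many surplus levels. All comparisons in this paper are among stationary strategies.

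We view the problem as a deterministic control problem in which the surplus plays the role of time. The multiplier rule, the conserved Hamiltonian and the second-order tests used below are versions of classical tools of optimal control, see Agrachev and Sachkov (2004). We prove them in the form needed.

### 1.1 Specification of the model

Let $\mu,\sigma,\delta,L>0$ and $\beta\ge0$. The set $\Theta_s$ of stationary strategies consists of the Borel functions $l:[0,\infty)\to[0,L]$, identified if they agree almost everywhere. The surplus solves
$$dX_t=(\mu-l(X_t))\,dt+\sigma\,dW_t$$
up to the first time $\tau$ at which it reaches zero. We put
$$u_l(x)=\mathbb E_x\Big[\int_0^\tau e^{-\delta t}l(X_t)\,dt\Big],\qquad w_l(x)=\mathbb E_x\big[e^{-\beta\tau}1_{\{\tau<\infty\}}\big].$$
For given $x_0>0$ and $\alpha$, the problem is
$$\text{maximize } u_l(x_0)\ \text{ over } l\in\Theta_s\ \text{ subject to } w_l(x_0)\le\alpha. \tag{P}$$

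As in Strini and Thonhauser (2023), $a_1>a_2$, $b_1>b_2$, $c_1>c_2$ and $d_1\ge d_2$ denote the roots of $\frac{\sigma^2}{2}z^2+mz-\rho=0$ for
$$(m,\rho)=(\mu,\delta),\quad(\mu-L,\delta),\quad(\mu,\beta),\quad(\mu-L,\beta),$$
respectively. The threshold strategy at $b\ge0$ is $l_b=L1_{[b,\infty)}$. We use two known facts.

* **(K1)** Without the constraint, a threshold $\bar b\ge0$ is optimal for every initial surplus. The derivative of its value exceeds one on $(0,\bar b)$ and is below one on $(\bar b,\infty)$ (Asmussen and Taksar, 1997).
* **(K2)** We have $u_{l_b}'(b)<1$ for $b>\bar b$. If $\beta>0$ or $L<\mu$, then $b\mapsto w_{l_b}(x_0)$ is continuous and decreases strictly to $e^{c_2x_0}$ (Strini and Thonhauser, 2023, Sections 4 and 5).

Throughout, the constraint is assumed to be strictly feasible and binding:
$$e^{c_2x_0}<\alpha<w_{l_{\bar b}}(x_0). \tag{1}$$
If $\beta>0$ or $L<\mu$, there is a unique $\tilde b>\bar b$ with $w_{l_{\tilde b}}(x_0)=\alpha$. It is the equilibrium threshold selected in Proposition 3 of Strini and Thonhauser (2023). Finally, we define
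$$m_*=\frac{\sigma(\delta-4\beta)}{2\sqrt{\delta-2\beta}}\quad\text{if }\beta<\delta/2,\qquad m_*=-\infty\quad\text{if }\beta\ge\delta/2. \tag{2}$$

### 1.2 Reformulation as a deterministic problem

A linear time change divides $\mu,L,l,\delta,\beta,m_*$ by $\sigma^2/2$ and leaves $u_l$, $w_l$ and the roots unchanged. In all proofs we therefore take $\sigma^2=2$. Then
$$a_1|a_2|=b_1|b_2|=\delta,\qquad c_1|c_2|=d_1|d_2|=\beta,\qquad |a_2|=a_1+\mu .$$
We write $m_0=\mu-L$.

For a constant $m$, let $\gamma_m$ and $\eta_m$ be the largest roots of $z^2-mz-\delta$ and $z^2-mz-\beta$. Both are non-decreasing in $m$. The first polynomial equals $2\eta_m^2+2\beta-\delta$ at $z=2\eta_m$. Hence
$$2\eta_m-\gamma_m,\qquad 2\eta_m^2+2\beta-\delta,\qquad m-m_*\qquad\text{have the same sign.} \tag{3}$$
For $\beta<\delta/2$ this gives $\gamma_{m_*}^2=2(\delta-2\beta)$.

Fix $l$, drop it from the notation, and put $m=\mu-l$ and $M(x)=\int_0^xm$. We call $l$ *proper* if $\beta>0$ or $\int_0^\infty e^{-M}<\infty$. Feasible strategies are proper because $\alpha<1$. For proper $l$ we have $w'<0$ and $w(\infty)=0$.

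Let $g(x)=\mathbb E_x[e^{-\delta\tau}]$. For $\rho\in\{\delta,\beta\}$, let $h_\rho$ solve $h''+mh'=\rho h$ with $h(0)=0$ and $h'(0)=1$. We use the functions
$$y=1-u',\quad n=u-\frac\mu\delta,\quad q=-w',\quad \gamma=-\frac{g'}g,\quad \eta=\frac qw,\quad \Gamma=\frac\delta\gamma,\quad r_\rho=\frac{h_\rho'}{h_\rho}.$$
The linear equations for $u$, $w$ and $g$ give, almost everywhere,
$$\begin{aligned}
&y'=-my-\delta n, && n'=1-y, && q'=-mq-\beta w,\\
&\gamma'=\gamma^2-m\gamma-\delta, && \eta'=\eta^2-m\eta-\beta, && \Gamma'=\Gamma^2+m\Gamma-\delta .
\end{aligned} \tag{4}$$
Since $u$ and $m$ are bounded, $n$ and $y$ are bounded as well.

**Lemma 1.** *Let $l$ be proper.*

*(a) $|b_2|\le\gamma\le|a_2|$, $|d_2|\le\eta\le|c_2|$ and $a_1\le\Gamma\le b_1$.*

*(b) $\gamma-\eta$ and $r_\delta-r_\beta$ have the sign of $\delta-\beta$, and $(r_\delta-r_\beta)(0+)=0$.*

*(c) With $Z=2\eta-\gamma$ and $\Omega=gw^2e^M$,*
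$$Z(x)\Omega(x)=\int_x^\infty(2\eta^2+2\beta-\delta)\,\Omega .$$

*(d) The values of $N=\Gamma y-\delta n$ and $B=\Gamma\eta-\beta$ at $x$ are the averages of $\gamma$ and of $\eta(\gamma-\eta)$ with respect to the probability density $s\mapsto\Gamma(s)\exp(-\int_x^s\Gamma)$ on $(x,\infty)$. In particular, $N\ge|b_2|$ and $B\le|a_2|N/4$.*

*(e) If $l\ne0$ and $l=0$ on $[0,b)$, then on $[0,b]$ we have $u'>0$ and*
$$a_1u'-(\delta n+\mu y)=u'(0)|a_2|e^{a_2x}>0 .$$

*Proof.* The ratios $g(x+s)/g(x)$ and $w(x+s)/w(x)$ are Laplace transforms of the passage time from $x+s$ to $x$. Pathwise comparison with the constant drifts $m_0$ and $\mu$ yields (a).

Since $(g'e^M)'=\delta ge^M$ and $g'<0$, the function $ge^M$ is integrable. Differentiation gives
$$\big((\gamma-\eta)gwe^M\big)'=(\beta-\delta)gwe^M,\qquad (Z\Omega)'=-(2\eta^2+2\beta-\delta)\Omega,$$
$$\big((r_\delta-r_\beta)h_\delta h_\beta e^M\big)'=(\delta-\beta)h_\delta h_\beta e^M.$$
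We integrate the first two identities up to infinity, where the boundary terms vanish along a sequence, and the third from zero. This proves (b) and (c).

By (4), $N'=\Gamma(N-\gamma)$ and $B'=\Gamma(B-\eta(\gamma-\eta))$. Both functions are bounded and $\Gamma\ge a_1$, so they are the stated averages. The inequalities in (d) follow from (a) and $\eta(\gamma-\eta)\le\gamma^2/4$.

In (e) we have $u'(0)=\int_0^\infty ge^Ml>0$. On $[0,b]$ we have $u=u'(0)(e^{a_1x}-e^{a_2x})/(a_1-a_2)$ and $\delta n+\mu y=\delta u-\mu u'$. The claim follows by substitution. ∎

The Green functions of the process killed at zero are
$$G_\delta(x,z)=h_\delta(x\wedge z)\,g(x\vee z)\,e^{M(z)},\qquad G_\beta(x,z)=h_\beta(x\wedge z)\,w(x\vee z)\,e^{M(z)}.$$
We abbreviate
$$p=G_\delta(x_0,\cdot),\qquad \tilde p=G_\beta(x_0,\cdot),\qquad \pi=py,\qquad \tilde\pi=\tilde pq>0 .$$

**Lemma 2.** *Let $l$ and $\hat l$ be proper. If $\beta=0$, assume that $l-\hat l$ has compact support. Then*
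$$u_l(x_0)-u_{\hat l}(x_0)=\int p_l\,(l-\hat l)\,y_{\hat l},\qquad w_l(x_0)-w_{\hat l}(x_0)=\int\tilde p_l\,(l-\hat l)\,q_{\hat l}. \tag{5}$$
*The first identity holds for all $l,\hat l\in\Theta_s$. If $l+v\in\Theta_s$ and $v$ is supported in a fixed compact subset of $(0,\infty)$, then*
$$\begin{aligned}
u_{l+v}(x_0)-u_l(x_0)&=\int v\pi-\iint v(x)v(z)\,p(x)\,\partial_xG_\delta(x,z)\,y(z)\,dz\,dx+O(\|v\|_1^3),\\
w_{l+v}(x_0)-w_l(x_0)&=\int v\tilde\pi-\iint v(x)v(z)\,\tilde p(x)\,\partial_xG_\beta(x,z)\,q(z)\,dz\,dx+O(\|v\|_1^3).
\end{aligned} \tag{6}$$

*Proof.* The difference $e=u_l-u_{\hat l}$ is bounded, vanishes at zero, and solves $e''+me'-\delta e=-(l-\hat l)y_{\hat l}$. The same holds for $w_l-w_{\hat l}$ with $\beta$ and $q_{\hat l}$, and this difference also vanishes at infinity. This gives (5), for every starting point.

In particular, $e=u_{l+v}-u_l$ satisfies $e(x)=\int G_\delta(x,z)v(z)(y-e')(z)\,dz$. Since $\partial_xG_\delta$ is locally bounded, on the support of $v$ we obtain
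$$e'(x)=\int\partial_xG_\delta(x,z)v(z)y(z)\,dz+O(\|v\|_1^2).$$
Substitution gives the first line of (6). The second is proved in the same way. ∎

## 2 Optimal strategy and associated switching function

For a proper strategy put $R=\pi/\tilde\pi$. This is the marginal gain in dividends per unit of the constraint used, when the rate is raised at a given surplus level. The function $R$ is continuous on $[0,\infty)$. It is continuously differentiable except at $x_0$, where it has one-sided derivatives. Wherever $y>0$, (4) gives
$$\frac{R'}R=\chi-\kappa,\qquad \chi=\frac\beta\eta-\frac{\delta n}y,\qquad \kappa=\Big(\log\frac{\tilde p}p\Big)'=\begin{cases}r_\beta-r_\delta,&x<x_0,\\ \gamma-\eta,&x>x_0.\end{cases} \tag{7}$$

**Proposition 1.** *Problem (P) has a solution. Every solution satisfies $l\ne0$ and $w(x_0)=\alpha$, and there is a constant $K\in(0,\infty)$ such that*
$$l=L\ \text{ a.e. on }\{R>K\},\qquad l=0\ \text{ a.e. on }\{R<K\}. \tag{8}$$

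*Proof.* A subsequence of a maximizing sequence converges weak-$*$ to some $l\in\Theta_s$. The associated functions $u$ and $w$ have locally uniformly bounded second derivatives. Along a further subsequence they converge in $C^1_{\rm loc}$ to bounded non-negative solutions of the equations for $l$. The first limit is $u_l$, by uniqueness. The second equals one at zero, so it dominates $w_l$ by Itô's formula. Thus $l$ is feasible and optimal.

Let $l$ be any solution. By (1) and (6), the strategy $\epsilon1_{[1,2]}$ is feasible for small $\epsilon>0$, so $l\neq0$. Let $K$ be the essential infimum of $R$ on $\{l>0\}$. If $K<0$, a small reduction of $l$ where $R<0$ would raise $u(x_0)$ and lower $w(x_0)$. Hence $K\ge0$.

Suppose that $R>K$ on a subset of $\{l<L\}$ of positive measure. Then there are $K<K_1<K_2$, $\epsilon>0$ and compact sets of positive measure in $(0,\infty)$ with
$$D_1\subset\{l>\epsilon,\ R<K_1\},\qquad D_2\subset\{l<L-\epsilon,\ R>K_2\}.$$
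Choose $\theta\in(K_1/K_2,1)$ and put $v=\theta1_{D_2}/\int_{D_2}\tilde\pi-1_{D_1}/\int_{D_1}\tilde\pi$. Then $\int v\tilde\pi<0<\int v\pi$. By (6), a small multiple of $v$ improves $l$, which is impossible. This proves (8).

If $K=0$, or if $w(x_0)<\alpha$, then $y\le0$ a.e. on $\{l<L\}$. In the second case this follows from (6). Moreover, $y\ge0$ a.e. on $\{l>0\}$. By (5), $u_l$ then dominates the value of every stationary strategy at every initial surplus. Now (K1) gives $l=l_{\bar b}$, contrary to (1). ∎

For a solution $l$ we define
$$\omega=\frac{K\tilde pw}{p}>0,\qquad f=y-\omega\eta,\qquad \Phi=pf=\pi-K\tilde\pi .$$
Both $f$ and the switching function $\Phi$ have the sign of $R-K$ on $(0,\infty)$, and
$$\frac{\omega'}{\omega}=\kappa-\eta,\qquad\text{which equals }\gamma-2\eta=-Z\text{ on }(x_0,\infty). \tag{9}$$

The following identity is used twice. Let $\gamma_1$ be any solution of the equation for $\gamma$ in (4), and let $\omega_1'=(\gamma_1-2\eta)\omega_1$. Put
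$$f_1=y-\omega_1\eta,\qquad E_1=\gamma_1(1-y)+\delta n+\omega_1(\eta^2-\beta).$$
Then (4) yields
$$\begin{aligned}
f_1'+(m-\gamma_1)f_1&=-\delta n-\gamma_1y+\omega_1(\eta^2+\beta),\\
E_1'+(m-\gamma_1)E_1&=-m\big(f_1'+(m-\gamma_1)f_1\big).
\end{aligned} \tag{10}$$

**Lemma 3.** *Let $l$ solve (P), and let $x\ge x_0$ be a zero of $f$. Then at $x$*
$$E:=\gamma(1-y)+\delta n+\omega(\eta^2-\beta)=0. \tag{11}$$
*If in addition $R'(x+)\le0$, then $\omega(x)\ge2/\gamma(x)$.*

*Proof.* On $[x_0,\infty)$ we apply (10) with $\gamma_1=\gamma$ and $\omega_1=\omega$. It gives $(ge^ME)'=-m(ge^Mf)'$. By (8), $mf=\mu f-Lf^+$ a.e., and $(ge^Mf)'=0$ a.e. on $\{f=0\}$. Therefore
$$ge^M(E+\mu f-Lf^+)$$
is constant on $[x_0,\infty)$.

There $g\omega$ is a multiple of $w^2$. So the absolute value of the constant is at most a fixed multiple of $ge^M+\beta we^M+wqe^M$. The first two terms are integrable. The third tends to zero, because $qe^M$ is non-increasing and $w(\infty)=0$. Hence the constant is zero, which proves (11).

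Since $y=\omega\eta$ at $x$, (11) reads $y\chi=\gamma(1-y)+y\eta$. Then (7) gives
$$\frac{y\,R'(x+)}{K}=\gamma-2\omega\eta(\gamma-\eta)\ge\gamma\Big(1-\frac{\omega\gamma}2\Big).$$
The second claim follows. ∎

## 3 Optimality of the threshold strategy

Problem (P) is not concave, so it does not suffice to check (8) for the threshold. For $\beta\le\delta$ we show that no solution can switch dividends off again.

**Theorem 1.** *Assume (1), $\beta\le\delta$ and $\mu-L\ge m_*$. Then $l_{\tilde b}$ is the unique solution of (P).*

*Proof.* Let $l$ be a solution.

*Step 1: a pointwise inequality.* By Lemma 1(a) and (3), $2\eta^2+2\beta-\delta\ge0$. Parts (b) and (c) of that lemma give $\eta\le\gamma\le2\eta$. We claim that
$$\frac{\gamma+a_1}{\beta+\eta(|a_2|+\gamma-\eta)}\le\frac2{|a_2|}. \tag{12}$$
This is equivalent to $|a_2|Z+2\eta(\gamma-\eta)\ge\delta-2\beta$. The left-hand side is at least
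$$\gamma Z+2\eta(\gamma-\eta)=\gamma^2-2(\gamma-\eta)^2\ge\gamma^2/2 .$$
This settles the case $\beta\ge\delta/2$. For $\beta<\delta/2$ we have $\gamma\ge\gamma_{m_0}\ge\gamma_{m_*}$, so $\gamma^2/2\ge\delta-2\beta$.

*Step 2: a lower bound at the first return.* Let $b=\inf\{x\ge0:R(x)\ge K\}$, which is finite because $l\ne0$. Suppose that
$$\zeta=\inf\{x>b:R(x)\le K\}<\infty .$$
Then $l=0$ on $[0,b)$, $l=L$ on $(b,\zeta)$, $f(b)\ge0$ and $f(\zeta)=0$.

We also have $R'(\zeta+)\le0$. For $\zeta=b$ this follows from the definition of $\zeta$. For $\zeta>b$ we have $R'(\zeta-)\le0$, and by Lemma 1(b) the jump of $\kappa$ at $x_0$ is non-negative.

If $\zeta\ge x_0$, Lemma 3 gives $\omega(\zeta)\ge2/|a_2|$. If $\zeta<x_0$, then $\chi\le\kappa\le0$ at $\zeta$. There Lemma 1(d) gives
$$0\ge y\chi=N-B\omega\ge N\big(1-|a_2|\omega/4\big).$$
In both cases
$$\omega(\zeta)\ge2/|a_2|. \tag{13}$$

*Step 3: an upper bound.* On $[b,\zeta]$ let $\gamma_1$ solve the equation for $\gamma$ in (4), with
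$$\gamma_1(\zeta)=\gamma(\zeta)\ \text{ if }\zeta\ge x_0,\qquad \gamma_1(\zeta)=\eta(\zeta)\ \text{ if }\zeta<x_0 .$$
Since $\beta\le\delta$, backward comparison shows that $\gamma_1$ exists on $[b,\zeta]$ and satisfies $\eta\le\gamma_1\le\gamma$. In both cases $\kappa\le\gamma_1-\eta$ on this interval.

Define $\omega_1,f_1,E_1$ as in (10), with $\omega_1(\zeta)=\omega(\zeta)$. By (9),
$$\omega'/\omega\le\gamma_1-2\eta=\omega_1'/\omega_1\le0 .$$
Consequently,
$$\omega(\zeta)\le\omega_1(b)\le\omega(b),\qquad f_1(b)\ge0 . \tag{14}$$

Because $m=m_0$ on $(b,\zeta)$, (10) shows that $F=E_1+m_0f_1$ solves $F'=(\gamma_1-m_0)F$. If $\zeta\ge x_0$, then $F(\zeta)=0$ by (11). If $\zeta<x_0$, then $F(\zeta)=(\eta-y\chi)(\zeta)>0$. Hence $F(b)\ge0$.

We now evaluate at $b$. Using Lemma 1(e) and $0<u'\le1-\omega_1\eta$, we obtain
$$\begin{aligned}
0\le E_1+\mu f_1&=\gamma_1u'+\delta n+\mu y-\omega_1(\beta+\mu\eta-\eta^2)\\
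&<(\gamma+a_1)(1-\omega_1\eta)-\omega_1(\beta+\mu\eta-\eta^2)\\
&=\gamma+a_1-\omega_1\big(\beta+\eta(|a_2|+\gamma-\eta)\big).
\end{aligned}$$
By (12) and (14), $\omega(\zeta)\le\omega_1(b)<2/|a_2|$. This contradicts (13).

Thus $R>K$ on $(b,\infty)$ and $l=l_b$. Since the constraint holds with equality, $b=\tilde b$. ∎

For $\beta>\delta$ a direct comparison is possible if the net drift cannot become negative.

**Theorem 2.** *Assume (1), $\beta>\delta$ and $L\le\mu$. Then $l_{\tilde b}$ is the unique solution of (P).*

*Proof.* A hat marks the quantities belonging to $\hat l=l_{\tilde b}$. For a feasible $l$ put $S=p_l\hat y/(\tilde p_l\hat q)$. By (K2) and the concavity of $\hat u$ on $[\tilde b,\infty)$, we have $\hat y>0$ on that half-line. Wherever $\hat y>0$, we have $S'/S=\hat\chi-\kappa_l$. We show that $\kappa_l<d_1\le\hat\chi$ there.

On $(x_0,\infty)$ we have $\kappa_l<0$. On $(0,x_0)$ we have $\kappa_l>0$, $\kappa_l(0+)=0$ and
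$$\kappa_l'=\beta-\delta-\kappa_l(\kappa_l+2r_\delta+m)\le-\delta+\beta-\kappa_l^2-m_0\kappa_l .$$
The right-hand side is negative near $\kappa_l=d_1$, so $\kappa_l<d_1$.

On $[\tilde b,\infty)$ we have $\beta/\hat\eta=d_1$ and $\hat u<L/\delta\le\mu/\delta$. Hence $\hat\chi>d_1$ there.

At points of $(0,\tilde b)$ with $\hat y>0$, Lemma 1(a), (d) and (e) give
$$-\delta\hat n\ge|b_2|-b_1\hat y,\qquad -\delta\hat n\ge|a_2|\hat y-a_1 .$$
Multiply these inequalities by $a_1$ and $|b_2|$ and add them. The result is $-\delta\hat n\ge(|a_2|-b_1)\hat y$. Since $\beta/\hat\eta\ge c_1$,
$$\hat\chi\ge c_1+|a_2|-b_1=d_1+\mu-(d_1-c_1)-(b_1-a_1).$$
For $m\ge0$, the positive root of $z^2+mz-\rho$ has derivative in $[-\frac12,0]$ with respect to $m$. Thus each bracket is at most $L/2$, and $\hat\chi\ge d_1$.

So $S$ is strictly increasing wherever it is positive, and $S-S(\tilde b)$ has the sign of $x-\tilde b$. By (5),
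$$u_l(x_0)-\hat u(x_0)-S(\tilde b)\big(w_l(x_0)-\alpha\big)=\int\tilde p_l\,\hat q\,(l-\hat l)\,\big(S-S(\tilde b)\big)\le0,$$
with equality only for $l=\hat l$. Since $S(\tilde b)>0$ and $w_l(x_0)\le\alpha$, the theorem follows. ∎

Some restriction on $L$ is needed in Theorem 2.

**Proposition 2.** *Let $\beta>\delta$. For every sufficiently large $L$ there are $x_0$ and $\alpha$ satisfying (1) such that no threshold strategy solves (P).*

*Proof.* Let $s>0$, $b>\bar b$, $x_0=b+s$ and $\alpha=w_{l_b}(x_0)$. By Proposition 1, $l_b$ is the only threshold which can be optimal, and its optimality requires $R(x_0)\ge R(b)>0$. For this strategy
$$\frac{R(x_0)}{R(b)}=\frac{h_\delta(x_0)}{h_\delta(b)}\cdot\frac{h_\beta(b)}{h_\beta(x_0)}\cdot e^{-d_2s}\cdot\frac{1-(1-y(b))e^{b_2s}}{y(b)} .$$

Let $b\to\infty$. Then $r_\delta(b)\to a_1$ and $r_\beta(b)\to c_1$. Lemma 1(d) and (e) give $b_1y-\delta n=|b_2|$ and $\delta n+|a_2|y\to a_1$ at $b$, so $y(b)\to|b_2|/|a_2|$. The ratio therefore tends to
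$$\frac{(a_1-b_2)e^{b_1s}+(b_1-a_1)e^{b_2s}}{(c_1-d_2)e^{d_1s}+(d_1-c_1)e^{d_2s}}\cdot\frac{d_1-d_2}{b_1-b_2}\cdot e^{-d_2s}\Big(e^{b_2s}+|a_2|\frac{1-e^{b_2s}}{|b_2|}\Big).$$

As $L\to\infty$ we have $b_2,d_2\to0$, $b_1\to\infty$ and $b_1-d_1\to0$. The last expression then tends to $(1+|a_2|s)a_1/c_1$. Since $a_1<c_1$, this is less than one for small $s$. ∎

## 4 Band strategies

In this section $\mu-L<m_*$, so that $\beta<\delta/2$, and $l$ is a solution of (P). We first need a second-order condition.

A family $(v^\theta)$, indexed by small $\theta>0$, is called a *perturbation at $x$ with cost $\varepsilon\ge0$* if the following holds:

* $l+v^\theta\in\Theta_s$, and the $v^\theta$ are all non-negative or all non-positive;
* $\|v^\theta\|_1=\theta$, and $\theta\mapsto v^\theta$ is continuous in $L^1$;
* the supports lie in $[x_0,\infty)$ and shrink to $x$ as $\theta\to0$;
* $\int v^\theta\Phi\ge-(\varepsilon+o(1))\theta^2$.

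**Lemma 4.** *Let $\xi\ge x_0$ be a zero of $\Phi$, and let $0<J<\pi(\xi)(\gamma-\eta)(\xi)$. Then $\xi$ has a neighbourhood with the following property. If two zeros $x_1<x_2$ of $\Phi$ in it carry perturbations of opposite signs with costs $\varepsilon_1$ and $\varepsilon_2$, then*
$$\varepsilon_1+\varepsilon_2\ge J(x_2-x_1).$$

*Proof.* Put
$$j=-gg'e^M,\qquad s=h_\delta/g,\qquad \tilde j=-ww'e^M,\qquad \tilde s=h_\beta/w .$$
The Wronskian identity $(gh_\delta'-g'h_\delta)e^M=1$ and its analogue for $w$ give $js'=\gamma$ and $\tilde j\tilde s'=\eta$. For $x,z\ge x_0$ they also give
$$-p(x)\,\partial_xG_\delta(x,z)\,y(z)=\pi(z)\big(j(x)s(x\wedge z)-1_{\{x<z\}}\big),$$
and the analogous formula for $G_\beta$. By (6), a variation $v$ supported in $[x_0,\infty)$ changes $u(x_0)-Kw(x_0)$ by
$$\int v\Phi+\iint v(x)v(z)k(x,z)\,dz\,dx+O(\|v\|_1^3), \tag{15}$$
where
$$k(x,z)=\pi(z)j(x)s(x\wedge z)-K\tilde\pi(z)\tilde j(x)\tilde s(x\wedge z)-\Phi(z)1_{\{x<z\}} .$$
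The kernel $k$ is continuous at every point whose second coordinate is a zero of $\Phi$.

Let $v$ be the sum of the two perturbations, with masses $\theta_1=t/\pi(x_1)$ and $\theta_2$. At both points $\pi=K\tilde\pi>0$. By (6) and the intermediate value theorem, we can choose $\theta_2=t/\pi(x_2)+o(t)$ such that $w(x_0)$ is unchanged. Then (15) is non-positive, by optimality.

We insert the four values $k(x_i,x_{i'})$, divide by $t^2$ and let $t\to0$. The two terms with first coordinate $x_1$ cancel, and we obtain
$$\frac{\varepsilon_1}{\pi(x_1)^2}+\frac{\varepsilon_2}{\pi(x_2)^2}\ \ge\ \frac1{\pi(x_2)}\int_{x_1}^{x_2}\big(j(x_2)s'(z)-\tilde j(x_2)\tilde s'(z)\big)\,dz .$$
As $x_1,x_2\to\xi$, the integrand tends uniformly to $(\gamma-\eta)(\xi)$ and $\pi(x_i)\to\pi(\xi)$. This proves the lemma. ∎

**Theorem 3.** *Assume (1) and $\mu-L<m_*$, and let $l$ be any solution of (P).*

*(a) On $[x_0,\infty)$, $l$ is a step function with values in $\{0,L\}$ and finitely many jumps in every bounded interval. If $L\le\mu$, the same holds on $[0,\infty)$.*

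*(b) There is no half-line on which $l=L$. In particular, no threshold strategy is optimal.*

*(c) If $m_*<\mu$, then $l$ has infinitely many dividend bands. That is, there are levels $x_0<s_1<z_1<s_2<z_2<\dots$ tending to infinity such that*
$$l=L\sum_{k\ge1}1_{[s_k,z_k)}\qquad\text{on }[s_1,\infty).$$

*(d) If $m_*\ge\mu$, then $l=0$ above a finite level.*

*Proof.* **(a)** We first exclude intermediate rates. Suppose that
$$D=\{x>x_0:\ \epsilon<l(x)<L-\epsilon\}$$
has positive measure for some $\epsilon>0$. By (8), $\Phi=0$ a.e. on $D$. At every density point $x>x_0$ of $D$, the functions $\pm\epsilon1_{D\cap(x,x+r)}$, parametrized by their mass, are perturbations of cost zero. There are density points arbitrarily close to a given one. This contradicts Lemma 4, since $\gamma>\eta$. Hence $l\in\{0,L\}$ a.e. on $(x_0,\infty)$.

Next we exclude an accumulation of jumps. By (10), on $[x_0,\infty)$ we have $\Phi'=pT$ with $T=-\delta n-\gamma y+\omega(\eta^2+\beta)$. A further differentiation gives
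$$\Phi''=A+mC\quad\text{a.e.},\qquad C=p\,(T+2\gamma y-2\omega\eta^2),$$
with a continuous function $A$. Put $A_0=A+\mu C$ and $A_L=A+m_0C$. These are the values of $\Phi''$ where $l=0$ and where $l=L$.

Suppose that $l$ is not a step function on any relative neighbourhood of some $\xi\in[x_0,\infty)$. Then (8) forces $\Phi(\xi)=\Phi'(\xi)=0$. Therefore
$$C(\xi)=2\pi(\xi)(\gamma-\eta)(\xi)>0 .$$
Since $A_0-A_L=LC$, we have $A_0(\xi)>0$ or $A_L(\xi)<0$.

Let $A_0(\xi)>0$. We have $\Phi''=0$ a.e. on $\{\Phi=0\}$, so $l=L1_{\{\Phi\ge0\}}$ a.e. near $\xi$. Hence $\{\Phi<0\}$ has infinitely many components in every neighbourhood of $\xi$, and $\Phi$ is strictly convex on those close to $\xi$.

Take such a component which has other components on both sides of it in the neighbourhood. Let $x_1$ be its right endpoint, so that $\Phi'(x_1)>0$. Let $x_2$ be the next zero of $\Phi$. Then $\Phi>0$ on $(x_1,x_2)$ and $\Phi'(x_2)\le0$. The functions
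$$L1_{(x_1-\theta/L,\,x_1)}\qquad\text{and}\qquad -L1_{(x_2-\theta/L,\,x_2)}$$
are perturbations with costs $\Phi'(x_1)/(2L)$ and $-\Phi'(x_2)/(2L)$. As the neighbourhood shrinks to $\xi$, their total cost is
$$-\frac1{2L}\int_{x_1}^{x_2}A_L=\Big(\frac{C(\xi)}2-\frac{A_0(\xi)}{2L}+o(1)\Big)(x_2-x_1).$$
This contradicts Lemma 4.

If $A_L(\xi)<0$, we exchange the roles of $\{\Phi<0\}$ and $\{\Phi>0\}$. The total cost is then $\big(C(\xi)/2+A_L(\xi)/(2L)+o(1)\big)(x_2-x_1)$, which gives the same contradiction.

Finally, let $L\le\mu$. Then $n<0$, and $\kappa<0$ on $(0,x_0)$. By (7), $R'>0$ at every point of $(0,x_0)$ with $R=K$. So there is at most one such point, and (a) is proved.

**(b)** Suppose that $l=L$ on a half-line. Since $l$ is proper, $\eta=|d_2|>0$ there, and $\gamma=|b_2|$. By (3) and (9), $\omega$ grows exponentially. As $y$ is bounded, $f\to-\infty$, contrary to (8).

**(c)** Suppose that $l=0$ on a half-line. Then $y\to1$, and $\gamma=|a_2|$ and $\eta=|c_2|$ on that half-line. By (3) and (9), $\omega\to0$. Thus $f\to1$, contrary to (8). Together with (a) and (b), this proves (c).

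**(d)** Suppose that the assertion fails. By (a) and (b), there are right endpoints $x_0<z_1<z_2<\dots$ of bands, tending to infinity. At each of them $\omega\eta=y$ and $R'\le0$. By (3), $2\eta^2\le2c_2^2\le\delta-2\beta$. Lemma 1(c) gives $Z\le0$, so $\omega$ is non-decreasing on $[x_0,\infty)$. We claim that
$$\eta\to|c_2|,\qquad \gamma\to|a_2|=2|c_2|\qquad\text{as }x\to\infty. \tag{16}$$
By (4) and Lemma 1(a), the functions $\gamma$, $\eta$ and $\Gamma$ are Lipschitz.

Let $\beta>0$. Then $\eta\ge|d_2|>0$, so $\omega$ is bounded along $(z_k)$ and hence bounded. By (9), $Z$ is integrable, and therefore $Z\to0$. The weight $\Omega$ has a bounded logarithmic derivative, so Lemma 1(c) gives
$$\int_x^{x+1}(\delta-2\beta-2\eta^2)\to0 .$$
Hence $2\eta^2\to\delta-2\beta$. This forces $2c_2^2=\delta-2\beta$, and (16) follows from (3).

Let $\beta=0$. Then $(\log(\omega\eta/\gamma))'=\Gamma-\eta$ on $(x_0,\infty)$. The assumption $\mu\le m_*$ means $a_1\ge\mu$, so
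$$\Gamma\ge a_1\ge\mu=|c_2|\ge\eta .$$
Thus $\omega\eta/\gamma$ is non-decreasing, and it is bounded along $(z_k)$. It follows that $\Gamma-\eta$ is integrable and tends to zero. This gives $a_1=\mu$ and again (16).

By (16) and Lemma 1(d), $N\to|a_2|=a_1+\mu$. Since $N=\Gamma(1-u')-\delta u+\mu$, we get $a_1u'+\delta u\to0$. Hence $u\to0$ and $y\to1$. Therefore $\omega(z_k)\to1/|c_2|=2/|a_2|$, and monotonicity gives $\omega(z_1)\le2/|a_2|$.

Lemma 3 now implies $\gamma(z_1)=|a_2|$. But $\gamma'=(\gamma-|a_2|)(\gamma+a_1)+l\gamma$, so $\gamma$ would exceed $|a_2|$ in the next band. This contradicts Lemma 1(a). ∎

**Remark 1.** The critical drift has a simple interpretation. Suppose that the net drift is constant and equal to $m$ at high surplus. A payment at a high level $x$ matters for the dividends once the surplus has climbed to $x$. It matters for the constraint only if the surplus also falls back to zero. The ratio $R$ of the two effects behaves like $e^{(2\eta_m-\gamma_m)x}$, and the exponent changes sign at $m_*$. In case (c), paying at all high levels makes payment there too expensive, and never paying makes it too cheap. Lemma 4 excludes the compromise of an intermediate rate.

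### 4.1 Parameter areas

Theorems 1–3 and Proposition 2 combine to the following statement.

**Corollary 1.** *Assume (1). If $\beta\le\delta$ or $L\le\mu$, then a threshold strategy solves (P) if and only if $\mu-L\ge m_*$. For fixed $\delta$ and $\beta$, a threshold strategy solves (P) for all $\mu,\sigma,L,x_0,\alpha$ satisfying (1) if and only if*
$$\delta/2\le\beta\le\delta .$$

| Parameters | Solutions of (P) under (1) |
|---|---|
| $\beta\le\delta$ and $m_*\le\mu-L$ | only the threshold $\tilde b$ |
| $\mu-L<m_*<\mu$ | infinitely many bands above $x_0$ |
| $\mu\le m_*$ | finitely many bands above $x_0$, no dividends at high surplus |
| $\beta>\delta$ and $L\le\mu$ | only the threshold $\tilde b$ |
| $\beta>\delta$ and $L$ large | not a threshold for some $(x_0,\alpha)$ |

*Table 1: The best stationary strategy in the different parameter areas.*

## 5 Consequences for the equilibrium strategy

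### 5.1 Loss from using the threshold

Under the assumptions of Theorem 1 or Theorem 2, the equilibrium threshold is also the best stationary rule to which the company could commit. In other parameter areas it can lose almost all of the attainable value.

**Proposition 3.** *Let $\beta>0$ and $\mu<m_*$, and let $U(\alpha)$ be the value of (P). Then $u_{l_{\tilde b}}(x_0)/U(\alpha)\to0$ as $\alpha\downarrow e^{c_2x_0}$.*

*Proof.* Put $\epsilon=\alpha-e^{c_2x_0}$. By (6), a small fixed multiple of $\epsilon1_{[1,2]}$ is feasible, so $U(\alpha)$ is at least of order $\epsilon$. The explicit formulas in Strini and Thonhauser (2023, Sections 4 and 5) give, as $b\to\infty$,
$$u_{l_b}(x_0)=O(e^{-a_1b}),\qquad w_{l_b}(x_0)-e^{c_2x_0}\sim\frac{d_2-c_2}{c_1-d_2}\big(e^{c_1x_0}-e^{c_2x_0}\big)e^{-(c_1-c_2)b}.$$
Thus $u_{l_{\tilde b}}(x_0)=O(\epsilon^{a_1/(c_1-c_2)})$. By (3), $a_1-(c_1-c_2)=|a_2|-2|c_2|>0$, so the exponent exceeds one. ∎

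### 5.2 The ruin probability

For $\beta=0$ the constraint is $\mathbb P_{x_0}(\tau<\infty)\le\alpha$, and $m_*=\sigma\sqrt\delta/2$. Under (1), a threshold is feasible as soon as $L<\mu$. It is the best stationary strategy only under the stronger condition
$$L\le\mu-\tfrac12\sigma\sqrt\delta .$$
For $L\ge\mu$ all thresholds lead to certain ruin, but (P) still has a solution.

Whenever the displayed condition fails, Theorem 3 applies. Every best stationary strategy has infinitely many bands if $\mu>\sigma\sqrt\delta/2$. It pays nothing at high surplus if $\mu\le\sigma\sqrt\delta/2$.

## 6 Numerical illustration

We take the parameters $\mu=2$, $\sigma=1$ and $\delta=0.1$ of Strini and Thonhauser (2023, Section 6), and any $(x_0,\alpha)$ satisfying (1). Here $m_*\le\sqrt{0.1}/2\approx0.158<\mu$ for every $\beta\ge0$.

For $L=1.9$, the equation $m_*=\mu-L$ has the solution $\beta_0\approx0.0110$. The equilibrium threshold is the best stationary strategy for all $\beta\ge\beta_0$, including their value $\beta=0.2$. For $\beta<\beta_0$, and in particular for the ruin probability, every best stationary strategy has infinitely many bands.

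For $L=4$, the corresponding value is $\beta_0\approx0.0497$. There are infinitely many bands for $\beta<\beta_0$, and the threshold is optimal for $\beta_0\le\beta\le0.1$.

## 7 Conclusion

For $\beta\le\delta$ or $L\le\mu$, and a binding constraint, we have determined exactly when the equilibrium threshold is the best stationary dividend strategy. When $\mu-L<m_*$, the position of $m_*$ relative to $\mu$ decides between infinitely many bands and a complete stop of dividends at high surplus.

Three points remain open. We have not classified the case $\beta>\delta$, $L>\mu$, for which Proposition 2 shows only that thresholds can fail. In Theorem 3 with $L>\mu$, we have not excluded intermediate rates below the initial surplus. Finally, in the setting of Theorem 3 we have neither proved uniqueness nor computed the endpoints of the bands.
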